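\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\def\bx{\mathbf x}
\def\by{\mathbf y}

\title{A bit-flipping proof of the exponential bound\\ for the $(m,n)$-deletion channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we see $m$ digits of an $n$-digit binary message, taken at uniformly random positions and kept in order. Does the distribution of what we see determine the message? For $n\ge 2^m$ it is known that it need not. We prove this without induction or estimates, by flipping one bit in the binary expansions of the chosen positions.
\end{abstract}

\section{Introduction}
An {\em $(m,n)$-deletion channel} takes a binary string of length $n$ and keeps a uniformly random set of $m$ of its digits. Graham \cite{Graham} studied the greatest length $N_m$ at which the output distribution always determines the input. His main theorem is that $N_m\le C^m$ for some constant $C$. He proves it by estimating the number of possible distributions and comparing this with the number of inputs. He also shows that $N_m\ge 2m-1$.

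The question has an older history as the {\em $k$-deck problem}; see \cite{Angal} for a recent account. Manvel, Meyerowitz, Schwenk, Smith and Stockmeyer \cite{MMSSS} obtained $2m-1\le N_m<2^m$. Their upper bound holds because the Thue--Morse string of length $2^m$ and its complement have the same output distribution, a fact attributed in \cite[Lemma 30]{LLR} to Ochsenschl\"ager.

The simplest earlier proofs that we know are two inductions on $m$. Both start from strings $u$ and $v$ with equal subsequence counts at every length up to $m$. One passes to $uv$ and $vu$, splitting each subsequence between the two halves \cite{MMSSS}; see also \cite[Lemma 1]{GNGM}. The other substitutes $0\mapsto01$ and $1\mapsto10$, and sorts the subsequences by the blocks that they use in full \cite[Corollary 21]{LLR}.

We keep the Thue--Morse strings and replace the induction with a single bit flip. There are no intermediate strings, no subsequences to split and no counts to calculate. All that is needed is that $m$ binary numbers are put in order by at most $m-1$ of their columns. That observation is familiar from the fusion trees of Fredman and Willard \cite{FW}, and is an ordered relative of Bondy's theorem \cite{Bondy}. Our contribution is its use here, which we have not seen before.

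\section{The $(m,n)$-deletion channel}

Let $1\le m\le n$, and number the digits of $\bx\in\{0,1\}^n$ from $0$ to $n-1$. Following \cite{Graham}, write $P(m,\bx)$ for the law of $x_{i_1}\dots x_{i_m}$, where $i_1<\dots<i_m$ is a uniformly random increasing list of positions.

\begin{definition}
$N_m$ is the supremum of the lengths $n$ for which distinct strings $\bx\in\{0,1\}^n$ always have distinct laws $P(m,\bx)$.
\end{definition}

\begin{theorem}\label{upper}
For every $m\ge1$ and $n\ge2^m$, there are distinct $\bx,\by\in\{0,1\}^n$ with $P(m,\bx)=P(m,\by)$. Hence $N_m<2^m$.
\end{theorem}

\begin{proof}
First let $n=2^m$, and write the positions in binary using $m$ columns. Let $x_i$ be the sum of the bits of $i$ modulo $2$, and let $y_i=1-x_i$.

Each of the $m-1$ inequalities in a list $i_1<\dots<i_m$ is {\em decided} by one column, the leftmost in which its two sides differ. Some column therefore decides none of them. Take the rightmost such column, and flip that bit in every $i_j$ to obtain $i'_j$.

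Neighbours in the list still differ in exactly the same columns, and their deciding bits are untouched. So $i'_1<\dots<i'_m$, with the same deciding columns as before. Applying the rule again restores the original list, so the rule is a bijection on increasing lists. Flipping a bit changes the parity, so
\[
x_{i_1}\dots x_{i_m}=y_{i'_1}\dots y_{i'_m}.
\]
Thus $P(m,\bx)=P(m,\by)$.

If $n>2^m$, pad both strings on the right with zeros. Apply the rule to the chosen positions below $2^m$, of which there are at most $m$, and leave the others fixed.
\end{proof}

\begin{remark}
For $m=3$ the strings are $\bx=01101001$ and $\by=10010110$. The list $1<4<5$ is decided by the two outer columns, so the middle one is flipped:
\[
\begin{array}{c}
1=0\,\mathbf{0}\,1\\
4=1\,\mathbf{0}\,0\\
5=1\,\mathbf{0}\,1
\end{array}
\quad\longleftrightarrow\quad
\begin{array}{c}
0\,\mathbf{1}\,1=3\\
1\,\mathbf{1}\,0=6\\
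1\,\mathbf{1}\,1=7
\end{array}
\qquad\text{and}\qquad x_1x_4x_5=110=y_3y_6y_7.
\]
\end{remark}

\noindent The closest earlier argument is the substitution proof. The lists in which we flip the last column are those that use no block $01$ or $10$ in full. They give the first term of the counting formula in \cite[Theorem 20]{LLR}, whose remaining terms are handled there by induction. Letting the column vary treats all lists at once.

For completeness we also prove the linear lower bound. This is Graham's run-length argument, with conditioning in place of his second deletion channel.

\begin{theorem}\label{lower}
For every $m\ge1$, a string $\bx\in\{0,1\}^{2m-1}$ is determined by $P(m,\bx)$. Hence $N_m\ge2m-1$.
\end{theorem}

\begin{proof}
The string cannot contain both $m$ zeros and $m$ ones, so one of the two constant outputs has probability zero. We can see from $P(m,\bx)$ which one; by symmetry, suppose it is $1\dots1$. Then $\bx$ has $k<m$ ones, and $k$ is the largest number of ones in any possible output.

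The ones cut $\bx$ into $k+1$ gaps, holding $z_0,\dots,z_k\ge0$ zeros. Condition on the output containing $k$ ones. Its other $m-k$ digits are then a uniform selection from the $2m-1-k$ zeros, so its $j$th gap has mean length
\[
z_j\,\frac{m-k}{2m-1-k}.
\]
Since $m>k$, these means determine every $z_j$, and therefore $\bx$.
\end{proof}

\section{Conclusions}
One explicit bijection gives Graham's exponential bound for every $m$, with $C=2$.

Stronger bounds are known by longer arguments, which we have neither used nor reproved: $N_m=\Omega(m^2)$ by Krasikov and Roditty \cite{KR}, and $N_m\le\exp(\mathrm{O}(\log^2m))$ by Dud\'ik and Schulman \cite{DS}. The latter rules out the exponential growth conjectured in \cite{Graham}. We ask whether some subexponential bound has a proof as direct as that of Theorem \ref{upper}.

\begin{thebibliography}{9}

\bibitem{Angal}
Angal, Ascoli, He, He, Post, Oke Soe and Zhukova.
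Deck reconstruction for restricted word classes.
arXiv:2610.41110, 2026.

\bibitem{Bondy}
Bondy.
Induced subsets.
{\em J. Combin. Theory Ser. B} 12 (1972), 201--202.

\bibitem{DS}
Dud\'ik and Schulman.
Reconstruction from subsequences.
{\em J. Combin. Theory Ser. A} 103 (2003), 337--348.

\bibitem{FW}
Fredman and Willard.
Surpassing the information theoretic bound with fusion trees.
{\em J. Comput. System Sci.} 47 (1993), 424--436.

\bibitem{GNGM}
Golm, Nahvi, Gabrys and Milenkovic.
The gapped $k$-deck problem.
arXiv:2201.12671, 2022.

\bibitem{Graham}
Graham.
A binary deletion channel with a fixed number of deletions.
arXiv:1309.1410, 2013.

\bibitem{KR}
Krasikov and Roditty.
On a reconstruction problem for sequences.
{\em J. Combin. Theory Ser. A} 77 (1997), 344--348.

\bibitem{LLR}
Lejeune, Leroy and Rigo.
Computing the $k$-binomial complexity of the Thue--Morse word.
arXiv:1812.07330, 2018.

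\bibitem{MMSSS}
Manvel, Meyerowitz, Schwenk, Smith and Stockmeyer.
Reconstruction of sequences.
{\em Discrete Math.} 94 (1991), 209--219.

\end{thebibliography}

\end{document}
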